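# One Error Identity Repairs the Precision-Conditioning Tradeoff for BWLer

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed training solves a differential equation by minimizing a least-squares residual. Liu et al. bound the error of their Barycentric Weight Layer (BWLer) by the sum of an expressivity gap, a bias gap and an optimization gap. We show that **this theorem is false as stated**, in both its formal and informal versions, so its literal statement cannot be proved. We prove a corrected theorem from a single identity, using only a Laurent expansion and the diagonalization of a symmetric matrix. It covers every operator and surrogate in the original setting, as well as losses with boundary terms. The essential correction is a stability factor in the bias gap. Separately, we recover all three advertised rates, for every well-posed linear boundary value problem and every stencil order, when the stencils overlap sufficiently.

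## 1 Introduction

Physics-informed neural networks (PINNs) fit a parametric model to a differential equation by penalizing its residual [2]. Their error depends on what the model can represent, how its derivatives are computed, and how long it is trained.

Liu et al. [1] separate these effects with BWLer, a polynomial model whose parameters are its values on a Chebyshev grid. Their main theorem (Theorem 5.1 of [1], formalized in its Appendix D.2) assigns one error term to each effect.

We consider two questions: *(i) in what form is this decomposition true, and (ii) how little is needed to prove it?* We give three results.

- **We find counterexamples to the stated theorem.** The formal bound fails for $u'=u$. The informal bound can fail even with a boundary condition and arbitrary hidden constants (Section 3).
- **We prove the corrected decomposition with one identity.** The proof is self-contained and uses no property of the differential operator (Section 4, Appendix B.1).
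- **We recover the advertised rates.** Rolle's theorem gives the finite-difference rate, and a counting condition on the stencils guarantees stability (Section 5, Appendix B.2). The corrected decomposition does not depend on this part.

## 2 Background

This section fixes notation and records the claims of [1]. Appendix A discusses earlier work and the origin of our tools.

### 2.1 Explicit BWLer

For $N\ge1$, let $x_j=\cos(j\pi/N)$, $0\le j\le N$, with Lagrange basis $\ell_j$. The model with parameters $\theta\in\mathbb R^{N+1}$ is $P\theta=\sum_j\theta_j\ell_j$. With $\Lambda_N=\|\sum_j|\ell_j|\|_\infty$, we have
$$\|P\theta\|_\infty\le\Lambda_N\|\theta\|_\infty\le\Lambda_N\|\theta\|_2 .$$
For asymptotic statements we use $\Lambda_N\le1+\frac2\pi\log(N+1)$ [3, Theorem 15.2].

Throughout, $u:[-1,1]\to\mathbb R$ extends analytically to the interior of the Bernstein ellipse $E_\rho$, $\rho>1$, where $|u|\le M_u$. It solves $Lu=g$, where $L=\sum_{\alpha=0}^d a_\alpha\partial_x^\alpha$ has analytic coefficients. We write $T_n$ for the Chebyshev polynomials.

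A *window* $W$ is a set of $k+1$ consecutive nodes, and $q_W$ is the polynomial of degree at most $k$ that matches $\theta$ on $W$. The order-$k$ finite-difference stencil at $x\in W$ returns $(Lq_W)(x)$. Taking $k=N$ gives spectral differentiation.

### 2.2 The claimed decomposition

For a surrogate $\widetilde L$ of $L$, Liu et al. set $\widetilde A_{ij}=(\widetilde L\ell_j)(x_i)$, $\widetilde b_i=g(x_i)$ and
$$\varepsilon_{\rm op}=\sup\{\|(L-\widetilde L)p\|_\infty:\deg p\le N,\ \|p\|_\infty\le1\}.$$
They run gradient descent from zero on $\frac1{N+1}\|\widetilde A\theta-\widetilde b\|_2^2$ with step $1/\|\widetilde A\|_2^2$. Let $\theta^*$ be the minimizer and $\kappa$ the condition number of $\widetilde A$; both presuppose that $\widetilde A$ is invertible. For $u_N^{(t)}=P\theta^{(t)}$, their formal claim is
$$\|u-u_N^{(t)}\|_\infty\le\frac{2M_u}{\rho^N-1}+M_u\Lambda_N\varepsilon_{\rm op}+\Lambda_N\|\theta^*\|_2\,e^{-t/\kappa^2}.\tag{1}$$
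Their informal claim, for order-$k$ finite differences, is
$$\|u-u_N^{(t)}\|_\infty\le O(\rho^{-N})+\widetilde O(N^{-(k+1-d)})+\widetilde O(e^{-t/\kappa^2}).\tag{2}$$

## 3 The stated bounds fail on simple 1-D problems

### 3.1 The formal bound fails even with exact derivatives

Take $L=\widetilde L=\partial_x-1$, $u=e^x$ and $\rho=2$. Differentiation is nilpotent on polynomials of degree at most $N$, so $\widetilde A$ is invertible. Since $g=0$, we have $\theta^{(t)}=\theta^*=0$. Also $\varepsilon_{\rm op}=0$. Thus (1) asserts
$$e\le\frac{2e^{5/4}}{2^N-1},$$
which is false for every $N\ge2$.

This example exploits the absence of boundary conditions. Three defects remain even when $Lu=g$ alone determines $u$.

- **The bias term has the wrong scaling.** Take $N=3$, $u=1$, $L=sI$ and $\widetilde L=2sI$, with $s>0$. The iterates converge to $1/2$, while $\varepsilon_{\rm op}=s$. Letting $t,\rho\to\infty$ in (1) gives $1/2\le\Lambda_3s$, which is false for small $s$.
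- **The expressivity constant is too small.** Take $N=5$, $u=T_6$, $L=\widetilde L=I$ and $\rho=3/2$. The iterates converge to the interpolant $T_4$, whose error at $0$ is $2$. The bound converges to $(\rho^6+\rho^{-6})/(\rho^5-1)<1.75$.
- **The step does not match the loss.** Take $N=3$, $u=1$ and $L=\widetilde L=I$. The stated step gives error $2^{-t}$. Letting $\rho\to\infty$ in (1) gives $2^{-t}\le2\Lambda_3e^{-t}$, which is false for large $t$.

The last two defects are easily repaired. The first is structural: step 2 of the proof in [1] bounds a solution error by a residual without inverting $\widetilde A$.

### 3.2 Boundary conditions do not rescue the informal bound

Consider $u'=u$ again, and add the penalty $(\theta_N-e^{-1})^2$ for the condition $u(-1)=e^{-1}$. Fix $k\ge1$, and let $N+1\ge 2(k+1)$ be a multiple of $k+1$. Partition the grid into disjoint windows, and use at each node the order-$k$ stencil of its window.

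The collocation matrix is block diagonal, and each block is invertible by nilpotence. Hence $\kappa<\infty$. The only nonzero datum touches the last block, so the first block of $\theta^{(t)}$ stays zero for every step size. The error at $x=1$ is therefore always $e$. Letting $t\to\infty$ and then $N\to\infty$ contradicts (2).

### 3.3 The worst-case operator error grows

To pass from (1) to (2), Liu et al. assert that $\varepsilon_{\rm op}=O(N^{-(k+1-d)})$. For $L=\partial_x$, this fails for every choice of windows. Put $j=k+1<N$. The stencil at $x_0=1$ annihilates $\ell_j$, whereas $|\ell_j'(1)|=2/(1-x_j)$ [4, Chapter 6]. Since $\|\ell_j\|_\infty\le\Lambda_N$,
$$\varepsilon_{\rm op}\ge\frac{4N^2}{\pi^2(k+1)^2\Lambda_N}\longrightarrow\infty .$$
We will therefore measure the discretization error on $u$ alone.

## 4 One identity gives the corrected decomposition

Write the loss as $\|A\theta-b\|_2^2$, including any weights and boundary terms, and let $v=(u(x_j))_j$. The bias is governed by two numbers:
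$$\tau=\|Av-b\|_2,\qquad S=\max_{\theta\ne0}\frac{\|P\theta\|_\infty}{\|A\theta\|_2}.\tag{3}$$
The *consistency error* $\tau$ is the residual of the true solution. The *stability constant* $S$ converts residuals into errors.

**Theorem 4.1 (Corrected decomposition, informal).** *For any injective $A$ with condition number $\kappa$, and any $b$, gradient descent with the correctly normalized step satisfies*
$$\|u-u_N^{(t)}\|_\infty\le\underbrace{O(\rho^{-N})}_{\text{expressivity gap}}+\underbrace{S\tau}_{\text{bias gap}}+\underbrace{S\|b\|_2\,e^{-t/\kappa^2}}_{\text{optimization gap}}.\tag{4}$$

Theorem B.2 gives the precise statement and proof. It also retains the optimization term of (1) exactly. Corollary B.3 restates the bias in terms of $\varepsilon_{\rm op}$.

**What the proof dispenses with.** The argument in [1] imports a theorem on Chebyshev interpolation and a theorem on gradient descent. It then passes through $\varepsilon_{\rm op}$ and applies the Lebesgue constant twice. We write the error down exactly and read off the bounds. Neither theorem is imported, and (4) involves neither $\varepsilon_{\rm op}$ nor $\Lambda_N$.

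## 5 Overlapping stencils recover the precision-conditioning tradeoff

Rolle's theorem gives $\tau=O(N^{-(k+1-d)})$ for every order-$k$ scheme. So (4) implies (2) whenever $S$ is polylogarithmic in $N$. Section 3.2 shows that some restriction on the scheme is necessary.

Call a scheme *covering* if the loss uses the stencils of every window at $k-d+1$ or more of that window's nodes. This is the number of values needed to determine $q_W^{(d)}$. The usual three-point scheme for a second-order equation is covering. Any scheme becomes covering after adding $O(N)$ sparse rows.

**Theorem 5.1 (Recovered rates, informal).** *For a well-posed boundary value problem of order $d$, every covering scheme of fixed order $k\ge d$ with a boundary penalty satisfies*
$$\|u-u_N^{(t)}\|_\infty\le\underbrace{O(\rho^{-N})}_{\text{expressivity gap}}+\underbrace{O(N^{-(k+1-d)}\log N)}_{\text{bias gap}}+\underbrace{O(e^{-t/\kappa^2}\log N)}_{\text{optimization gap}}.\tag{5}$$
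*With spectral derivatives, the error is $O(N^{2d}\rho^{-N})+O(e^{-t/\kappa^2})$.*

The hypotheses and proof are in Theorem B.6.

## 6 Conclusion

**Discussion.** The three-part picture of Liu et al. is correct once stability is included, and it then follows from one identity. Our counterexamples concern only their theorem, not their experiments.

**Limitations.** We prove corrected forms of (1) and (2), since the originals are false. For schemes that are not covering, including one centered stencil per node with $k>d$, Theorem B.2 applies whenever $A$ is injective, but we do not bound $S$. Like the original, our results concern linear equations in one dimension.

## A Related work

### A.1 Error decompositions for least-squares solvers

The three-way split for BWLer is due to Liu et al. [1], whose argument is the only earlier one we know for this theorem. The tools in Appendix B.1 are classical. The treatment of the Chebyshev tail is the aliasing argument of [3, Chapters 4 and 8]. The iteration is Landweber's [5]. Bounding error by stability times consistency is the principle of Lax and Richtmyer [6].

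Three more recent works are close to ours.

- **Conditioning.** De Ryck et al. [7] relate the speed of physics-informed gradient descent to a condition number.
- **Residual projections.** Esteve-Yagüe, Tsai and Osher [8, Section 3] combine an orthogonal projection with a stability estimate for the continuous residual.
- **Pseudoinverses.** Larsson et al. [9] insert a pseudoinverse to estimate the error of least-squares collocation, as we do.

### A.2 Stability of difference and collocation schemes

Stability of compact difference schemes goes back to Kreiss [11], and Grigorieff [12] treats nonuniform grids. Covering schemes adapt the overlapping blocks of stencils that Davydov [10] uses for kernel methods on manifolds. Trogdon [13] proves convergence of a related rectangular spectral collocation method. We use none of these results below.

## B Theory

### B.1 Formal statement and proof of Theorem 4.1

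**Definition B.1 (Training).** Let $A\in\mathbb R^{m\times(N+1)}$ be injective with condition number $\kappa$, and let $b\in\mathbb R^m$. Put $A^+=(A^\top A)^{-1}A^\top$ and $\theta^*=A^+b$. Gradient descent is
$$\theta^{(0)}=0,\qquad\theta^{(t+1)}=\theta^{(t)}-\|A\|_2^{-2}A^\top(A\theta^{(t)}-b).$$
For the loss in Section 2.2, this multiplies the step of [1] by $(N+1)/2$.

**Theorem B.2 (Corrected decomposition).** *With $S$ and $\tau$ as in (3), for all $N\ge1$ and $t\ge0$,*
$$\|u-P\theta^{(t)}\|_\infty\le\underbrace{\frac{4M_u\rho^{-N}}{\rho-1}}_{\text{expressivity}}+\underbrace{S\tau}_{\text{bias}}+\underbrace{\min\{\Lambda_N\|\theta^*\|_2,\ S\|b\|_2\}\,e^{-t/\kappa^2}}_{\text{optimization}}.$$

*Proof.* The function $u(\frac{z+1/z}2)$ is analytic and bounded by $M_u$ on $1/\rho<|z|<\rho$, and is invariant under $z\mapsto1/z$. Its Laurent expansion gives $u=\sum_{n\ge0}c_nT_n$ with $|c_n|\le2M_u\rho^{-n}$.

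The value $T_n(x_j)=\cos(nj\pi/N)$ is even and $2N$-periodic in $n$. So $T_n$ agrees on the grid with $T_{n'}$, where $n'\le N$ is the distance from $n$ to $2N\mathbb Z$. Hence $Pv=\sum_nc_nT_{n'}$.

Put $Q=I-A^\top A/\|A\|_2^2$. Then $\theta^*-\theta^{(t)}=Q^t\theta^*$ and $v-\theta^*=A^+(Av-b)$, so
$$\boxed{\,u-P\theta^{(t)}=\sum_{n>N}c_n(T_n-T_{n'})+PA^+(Av-b)+PQ^t\theta^*.\,}\tag{6}$$

The first term has sup norm at most $4M_u\sum_{n>N}\rho^{-n}$. The second has sup norm at most $S\|AA^+(Av-b)\|_2\le S\tau$, because $AA^+$ is an orthogonal projection.

In an orthonormal eigenbasis of $A^\top A$, the matrix $Q$ is diagonal with entries in $[0,1-\kappa^{-2}]$. It therefore contracts both norms $\Lambda_N\|\theta\|_2$ and $S\|A\theta\|_2$ by the factor $e^{-1/\kappa^2}$. Each norm dominates $\|P\theta\|_\infty$, and $\|A\theta^*\|_2\le\|b\|_2$. This bounds the third term. ∎

**Corollary B.3 (The setting of Liu et al.).** *For $(A,b)=(\widetilde A,\widetilde b)/\sqrt{N+1}$, the iterates of Definition B.1 satisfy*
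$$\|u-u_N^{(t)}\|_\infty\le\frac{4M_u\rho^{-N}}{\rho-1}+S\bigl(M_u\Lambda_N\varepsilon_{\rm op}+\|L(u-Pv)\|_\infty\bigr)+\Lambda_N\|\theta^*\|_2\,e^{-t/\kappa^2},$$
*and $\|L(u-Pv)\|_\infty=O(N^{2d}\rho^{-N})$.*

*Proof.* The entries of $\widetilde Av-\widetilde b$ are the nodal values of $(\widetilde L-L)Pv-L(u-Pv)$, and $\|Pv\|_\infty\le\Lambda_NM_u$. This bounds $\tau$.

Markov's inequality states that $\|p'\|_\infty\le n^2\|p\|_\infty$ when $\deg p\le n$ [14]. Applying it termwise to the series in (6) gives
$$\|(u-Pv)^{(\alpha)}\|_\infty\le4M_u\sum_{n>N}n^{2\alpha}\rho^{-n}=O(N^{2\alpha}\rho^{-N}),\tag{7}$$
and the last claim follows. ∎

The terms of Theorem B.2 compare with (1) as follows.

- **Expressivity.** The rate is the same, and for $\rho\ge3$ our term is smaller.
- **Bias.** The factor $S$ cannot be lowered. If $u=0$ and $b=A\theta$ for a maximizer $\theta$ in (3), the limiting error equals $S\tau$.
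- **Optimization.** Our term is never larger.

### B.2 Formal statement and proof of Theorem 5.1

**Definition B.4 (Schemes with boundary terms).** Let $k\ge d\ge1$. Let $By$ be a fixed vector of linear combinations of the values $y^{(\alpha)}(\pm1)$, $\alpha<d$. Let $B_N\theta$ be the same vector computed from $q_W$ on the two end windows. A *scheme* is a nonempty set $\mathcal R$ of pairs $(x,W)$ with $x\in W$. For fixed $\lambda>0$, its loss is
$$\|A\theta-b\|_2^2=\frac1{|\mathcal R|}\sum_{(x,W)\in\mathcal R}|(Lq_W)(x)-g(x)|^2+\lambda\|B_N\theta-Bu\|_2^2.$$
The scheme is *covering* if every window occurs in at least $k-d+1$ pairs. The *spectral scheme* has $k=N$ and uses all $N+1$ pairs.

Constants below may depend on $u,\rho,L,B,\lambda$ and a fixed $k$, but not on $N$, $t$ or $\theta$. In particular, $\|b\|_2=O(1)$. We write $\|\cdot\|_J$ for the sup norm on $J$, and $\|f\|_{C^s(J)}=\max_{\alpha\le s}\|f^{(\alpha)}\|_J$.

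**Lemma B.5 (Consistency).** *Every scheme of fixed order $k$ has $\tau=O(N^{-(k+1-d)})$. The spectral scheme has $\tau=O(N^{2d}\rho^{-N})$.*

*Proof.* Suppose a smooth $f$ has $s$ distinct zeros in an interval $J$ of length at most $h$. By Rolle's theorem, each of $f,\dots,f^{(s-1)}$ vanishes somewhere in $J$. Integrating gives
$$\|f^{(\alpha)}\|_J\le h^{s-\alpha}\|f^{(s)}\|_J\qquad(0\le\alpha\le s).\tag{8}$$
For $\theta=v$, apply this with $f=u-q_W$, $s=k+1$ and $h=k\pi/N$. Since $f^{(k+1)}=u^{(k+1)}$, every interior and boundary residual is $O(h^{k+1-d})$. The spectral case follows from (7). ∎

**Theorem B.6 (Stability and rates).** *Suppose $a_d$ has no zero on $[-1,1]$, and that $Lw=0$, $Bw=0$ forces $w=0$. For all sufficiently large $N$, the following hold.*

1. *Every covering scheme of fixed order $k$ has $A$ injective and $S=O(\log N)$, and satisfies (5).*
2. *The spectral scheme has $A$ injective and $S=O(1)$, and its error is $O(N^{2d}\rho^{-N})+O(e^{-t/\kappa^2})$.*

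*Proof.* Fix $\theta$ and put $R=\|A\theta\|_2$. By Theorem B.2 and Lemma B.5, it suffices to show $\|P\theta\|_\infty\le C\Lambda_NR$ in case 1 and $\|P\theta\|_\infty\le CR$ in case 2. Dividing $L$ by $a_d$ changes $R$ by a bounded factor. We may thus assume $L=\partial_x^d+K$, with $K$ of order below $d$.

**1. A continuous estimate.** For a piecewise polynomial $y$, put $Y=(y,\dots,y^{(d-1)})$ and $E=\sup_x\|Y(x)\|_\infty$. With $Ly$ computed piecewise,
$$E\le C\Bigl(\|Ly\|_{L^1}+\sum\|\text{jumps of }Y\|_\infty+\|By\|_2\Bigr).\tag{9}$$
Indeed, let $w$ solve $Lw=0$ with the same initial data as $y$ at $-1$. Variation of constants bounds $y-w$ and its first $d-1$ derivatives by the first two terms. Since $B$ is injective on the finite-dimensional space $\ker L$,
$$\|w\|_{C^{d-1}}\le C\|Bw\|_2\le C\|By\|_2+C\|B(y-w)\|_2 .$$
This proves (9).

**2. Covering schemes.** Put $h=k\pi/N$. For $0\le j\le N-k$, let $q_j$ be the local interpolant on $\{x_j,\dots,x_{j+k}\}$, and let $J_j=[x_{j+k},x_j]$. Set $y=q_j$ on $(x_{j+1},x_j]$ for $j<N-k$, and $y=q_{N-k}$ on $J_{N-k}$. Then $y(x_i)=\theta_i$ for all $i$, and $By=B_N\theta$.

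Let $I_j$ denote polynomial interpolation at the nodes paired with window $j$. Let $r_j$ be the maximum of $|Lq_j|$ at those nodes, and let $\mu_j=\|Lq_j\|_{J_j}$. The covering condition ensures that $I_j$ reproduces $q_j^{(d)}$, so
$$Lq_j=I_jLq_j+(Kq_j-I_jKq_j).\tag{10}$$

The grid gaps are $2\sin\frac\pi{2N}\sin\frac{(2i+1)\pi}{2N}$, so adjacent gaps have ratio between $1/3$ and $3$. The Lagrange formula then shows that $I_j$ is uniformly bounded on $J_j$. As it reproduces constants, $\|f-I_jf\|_{J_j}\le Ch\|f'\|_{J_j}$.

Variation of constants from $x_j$ gives $\|q_j\|_{C^d(J_j)}\le C(E+\mu_j)$. Hence (10) yields $\mu_j\le Cr_j+Ch(E+\mu_j)$. For large $N$,
$$\mu_j\le C(r_j+hE).$$

Next, $z=q_{j+1}-q_j$ has $k\ge d$ zeros in $J=J_j\cap J_{j+1}$. For $h\le1$, (8) gives
$$\|z\|_{C^{d-1}(J)}\le h\|z^{(d)}\|_J\le h\bigl(\mu_j+\mu_{j+1}+C\|z\|_{C^{d-1}(J)}\bigr).$$
For large $N$, the jump of $Y$ at $x_{j+1}$ is therefore at most $2h(\mu_j+\mu_{j+1})$.

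Also $\|Ly\|_{L^1}\le h\sum_j\mu_j$. By Cauchy–Schwarz and $|\mathcal R|\le(k+1)N$, we have $h\sum_jr_j\le h\sqrt{N|\mathcal R|}\,R\le CR$. Now (9) gives
$$E\le Ch\sum_j\mu_j+CR\le CR+CNh^2E.$$
Since $Nh^2\to0$, we obtain $E\le CR$, and so $\|P\theta\|_\infty\le\Lambda_NE\le C\Lambda_NR$.

**3. The spectral scheme.** Take $y=P\theta$, which has no jumps, and put $\mu=\|Ly\|_\infty$. Let $\mathcal I$ denote interpolation on the whole grid.

Jackson's theorem states that every $f\in C^1[-1,1]$ lies within $C\|f'\|_\infty/N$ of a polynomial of degree at most $N$, with $C$ absolute [14]. Thus $\|f-\mathcal If\|_\infty\le C\Lambda_N\|f'\|_\infty/N$. As in (10), $Ly-\mathcal ILy=Ky-\mathcal IKy$, so
$$\Delta:=\|Ly-\mathcal ILy\|_\infty\le\frac{C\Lambda_N}N(E+\mu).$$
Since $\mu\le\Lambda_N\sqrt{N+1}\,R+\Delta$ and $\Lambda_N=O(\log N)$, it follows that $\Delta\le o(1)(E+R)$.

Every real polynomial $p$ of degree at most $N$ satisfies
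$$\int_{-1}^1p^2\,dx\le\int_0^\pi p(\cos\phi)^2\,d\phi\le\frac\pi N\sum_{j=0}^Np(x_j)^2.$$
The second inequality holds because the trapezoidal rule is exact for $\cos n\phi$ when $0\le n<2N$. It overestimates the integral of $\cos2N\phi$, whose coefficient in $p(\cos\phi)^2$ is nonnegative.

Taking $p=\mathcal ILy$ gives $\|Ly\|_{L^1}\le CR+2\Delta$. By (9), $E\le CR+o(1)E$. Hence $\|P\theta\|_\infty\le E\le CR$ for large $N$. ∎
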